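\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Tm}{\mathsf{Tm}}
\newcommand{\ATm}{\mathsf{ATm}}
\newcommand{\atm}{\mathsf{atm}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\JUS}{\mathsf{JUS}}
\newcommand{\Lang}{\mathsf{L_{JUS}}}
\newcommand{\Taut}{\mathsf{Taut}}
\newcommand{\App}{\mathsf{App}}
\newcommand{\Indep}{\mathsf{Indep}}
\newcommand{\Funct}{\mathsf{Funct}}
\newcommand{\Norm}{\mathsf{Norm}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Pers}{\mathsf{Pers}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\ts}[1]{[\![#1]\!]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Soundness for Belief Expansion in Subset Models:\\
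A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehmann and Studer introduced a justification logic $\JUS$ with belief
expansion and stated that it is sound for subset models. That statement is
false: an instance of the persistence axiom fails in a model with two worlds.

We give a short proof of a corrected theorem. Among the subset models that
respect the constant specification, $\JUS$ is sound for exactly those that
satisfy the persistence axiom. This includes the ones in which update terms
denote sets of non-normal worlds. If the persistence axiom is given a side
condition, no restriction on these models is needed.
\end{abstract}

\section{Introduction}

In justification logic, a belief comes with a reason: the formula $t:F$ says
that the term $t$ is evidence for $F$. The subject began with Artemov's Logic
of Proofs~\cite{Art01}. In the models of Mkrtychev~\cite{Mkr97} and
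Fitting~\cite{Fit05}, each term is assigned a set of formulas. The subset
models of Lehmann and Studer~\cite{LS19,Leh21} assign it a set of worlds, and
make $t:F$ true when $F$ holds throughout that set.

Kuznets and Studer~\cite{KS13} proposed to treat an update as evidence for the
information that it brings. Lehmann and Studer~\cite{LS} carried this idea over
to subset models. Their logic $\JUS$ has an operator $[A]$ and a term $\up(A)$
for each formula~$A$, and updating with $A$ removes from $\up(A)$ the worlds
where $A$ is false. Their main result~\cite[Theorem~14]{LS} asserts, for every
constant specification $\CS$, that
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{every theorem of $\JUS_\CS$ is true}\\
\text{at every normal world of every $\CS$-subset model.}
\end{gathered}
\end{equation}
Throughout, we refer to the arXiv text of~\cite{LS}.

We do not prove \eqref{eq:claim} as stated, because it is false for every
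$\CS$. The persistence axiom $\up(A):B\to[A]\up(A):B$, called $(\Pers)$,
carries no side condition, and it fails when $A$ is an atomic proposition $P$
and $B$ is $\lnot\up(P):P$. Lehmann and Studer use this very formula $B$ to
argue that $r:B$ need not survive an update~\cite[Lemma~16]{LS}. Our
observation is that $r$ may be $\up(P)$ itself. That learning can falsify a
statement of ignorance is well known from Moore sentences in public
announcement logic~\cite{DK06,HI10}.

What we prove is that $(\Pers)$ is the only obstacle.
\begin{enumerate}
\item The conclusion of \eqref{eq:claim} holds for a $\CS$-subset model if and
only if $(\Pers)$ holds in that model. This is so whenever update terms denote
sets of non-normal worlds.
\item Statement \eqref{eq:claim} becomes true if $(\Pers)$ is restricted, in
the calculus and hence in $\CS$, to formulas $B$ in which $\up(A)$ does not
occur. The weakest condition on $A$ and $B$ that achieves this is the validity
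of $A\land B\to[A]B$.
\end{enumerate}

The only earlier soundness argument for $\JUS$ that we know is the one
in~\cite{LS}. It treats a single axiom, $(\Indep)$, by comparing a model
$\model$ with its update $\model^C$. This takes an induction on formulas with a
subinduction on terms. The case of a nested update, which is not spelled out
there, further requires a comparison of $\model^D$ with $(\model^C)^D$. We
compare two \emph{arbitrary} evidence functions instead, as in the familiar
coincidence lemma of first-order logic. One induction with two cases then
suffices. It yields $(\Indep)$, the success axiom $(\Up)$, and the restricted
$(\Pers)$ together, and it removes a circularity from the definition of
updates. No lemma of~\cite{LS} is used. In particular, we do not need updates
to preserve the class of $\CS$-subset models.

Sections~\ref{sec:syntax} and~\ref{sec:semantics} set up the calculus and its
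models and prove the coincidence lemma. Section~\ref{sec:soundness} contains
the counterexample and the corrected theorem. In Section~\ref{sec:basic} we
determine the weakest side condition for $(\Pers)$ and recover the
unprovability result for which~\cite{LS} uses soundness.

\section{Syntax}\label{sec:syntax}

The language is that of~\cite{LS}. Let $c$, $x$, and $P$ range over countably
many constants, variables, and atomic propositions, respectively. Terms and
formulas are given by
\[
t ::= c \mid x \mid \up(A) \mid t\cdot_A t,
\qquad
A ::= P \mid \lnot A \mid A\to A \mid t:A \mid [A]A.
\]
The other connectives are the classical abbreviations. Terms $c$, $x$, and
$\up(A)$ are \emph{atomic}. We write $\Prop$, $\ATm$, $\Tm$, and $\Lang$ for
the sets of atomic propositions, atomic terms, terms, and formulas.

\begin{definition}[Atomic Subterms]
Let $\atm(F)$ be the set of atomic terms occurring anywhere in $F$, including
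inside subscripts, update operators, and arguments of $\up$. The formula $F$ is
\emph{up-independent} if $\up(C)\notin\atm(B)$ whenever $[C]B$ is a subformula
of $F$.
\end{definition}

Note that $\up(C)\notin\atm(C)$, since $\up(C)$ has more symbols than $C$.

For a possibly empty sequence of formulas $\tau=C_1,\ldots,C_n$, let $[\tau]A$
stand for $[C_1]\ldots[C_n]A$. The axioms of $\JUS$ are, for all $\tau$:
\begin{align}
&[\tau]A \quad\text{for a propositional tautology $A$}\tag{$\Taut$}\\
&[\tau]\bigl((s:(A\to B)\land t:A)\leftrightarrow s\cdot_A t:B\bigr)\tag{$\App$}\\
&[\tau]([C]A\leftrightarrow A)\quad\text{for up-independent $[C]A$}\tag{$\Indep$}\\
&[\tau]([C]\lnot A\leftrightarrow\lnot[C]A)\tag{$\Funct$}\\
&[\tau]\bigl([C](A\to B)\leftrightarrow([C]A\to[C]B)\bigr)\tag{$\Norm$}\\
&[\tau][A]\up(A):A\tag{$\Up$}\\
&[\tau](\up(A):B\to[A]\up(A):B)\tag{$\Pers$}
\end{align}

To treat the original calculus and its restrictions together, we make the last
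axiom a parameter.

\begin{definition}[The Logics $\JUS(\Pi)$]
A \emph{persistence set} is a set $\Pi$ of instances of $(\Pers)$ such that
$F\in\Pi$ implies $[C]F\in\Pi$ for all $C$. The axioms of $\JUS(\Pi)$ are the
members of $\Pi$ and all instances of the other six schemes.

A \emph{constant specification} for $\JUS(\Pi)$ is any set $\CS$ of pairs
\[
(c,\ [\tau_1]c_1:\ldots:[\tau_n]c_n:A),
\]
where $n\geq0$, $c,c_1,\ldots,c_n$ are constants, and $A$ is an axiom of
$\JUS(\Pi)$. The logic $\JUS(\Pi)_\CS$ has two rules: modus ponens, and axiom
necessitation, which yields $[\sigma]c:A$ for each $(c,A)\in\CS$ and each
sequence $\sigma$.
\end{definition}

If $\Pi$ contains every instance of $(\Pers)$, then $\JUS(\Pi)_\CS$ is the
logic $\JUS_\CS$ of~\cite{LS}.

\section{Semantics}\label{sec:semantics}

\begin{definition}[Subset Model]
Consider a tuple $\model=(W,W_0,V_1,V_0,E)$, where $W$ is a set of worlds,
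$W_0\subseteq W$ is a nonempty set of \emph{normal} worlds, and
\begin{gather*}
V_1:(W\setminus W_0)\times\Lang\to\{0,1\},\qquad
V_0:W_0\times\Prop\to\{0,1\},\\
E:W\times\Tm\to\mathcal P(W).
\end{gather*}
We call any such map $E$ an \emph{evidence function}. Let $W_{MP}$ consist of
the normal worlds and those non-normal $\upsilon$ for which
$\{F\mid V_1(\upsilon,F)=1\}$ is closed under modus ponens. Then $\model$ is a
\emph{subset model} if, for all $\omega\in W_0$ and all terms $s\cdot_A t$,
\begin{equation}\label{eq:constraint}
E(\omega,s\cdot_A t)\subseteq E(\omega,s)\cap E(\omega,t)\cap W_{MP}.
\end{equation}
\end{definition}

Updates change nothing but the evidence function. So we fix $W,W_0,V_1,V_0$ and
define truth for all evidence functions, whether or not they
satisfy~\eqref{eq:constraint}.

\begin{definition}[Truth and Update]\label{def:truth}
A non-normal world $\upsilon$ belongs to the \emph{truth set} $\ts F_E$ iff
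$V_1(\upsilon,F)=1$. For a normal world $\omega$:
\begin{align*}
\omega\in\ts P_E &\iff V_0(\omega,P)=1,\\
\omega\in\ts{\lnot A}_E &\iff \omega\notin\ts A_E,\\
\omega\in\ts{A\to B}_E &\iff \omega\notin\ts A_E\text{ or }\omega\in\ts B_E,\\
\omega\in\ts{t:A}_E &\iff E(\omega,t)\subseteq\ts A_E\qquad(t\in\ATm),\\
\omega\in\ts{s\cdot_A t:B}_E &\iff \omega\in\ts{s:(A\to B)}_E\cap\ts{t:A}_E,\\
\omega\in\ts{\,[C]A\,}_E &\iff \omega\in\ts A_{E^C},
\end{align*}
where
\begin{equation}\label{eq:update}
E^C(\omega,t):=
\begin{cases}
E(\omega,t)\cap\ts C_E&\text{if $\omega\in W_0$ and $t=\up(C)$,}\\
E(\omega,t)&\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

This is a recursion, for all $E$ at once, on the following \emph{length}.
Atomic terms and atomic propositions have length $1$. Any other expression has
length $1$ plus the sum of the lengths of its immediate constituents, those of
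$s\cdot_A t$ being $s$, $A$, and $t$. Thus $s:(A\to B)$ and $t:A$ are both
shorter than $s\cdot_A t:B$.

We write $E^\tau$ for the result of updating $E$ with the members of $\tau$
from left to right. A normal world lies in $\ts{\,[\tau]A\,}_E$ iff it lies in
$\ts A_{E^\tau}$. Evidence functions $E$ and $G$ \emph{agree on} a term $t$ if
$E(\omega,t)=G(\omega,t)$ for all $\omega$.

\begin{lemma}[Coincidence]\label{l:coin}
If $E$ and $G$ agree on all terms in $\atm(F)$, then $\ts F_E=\ts F_G$.
\end{lemma}
\begin{proof}
We use induction on the length of $F$, for all $E$ and $G$ at once. Only normal
worlds need to be considered.
\begin{enumerate}
\item $F$ is not of the form $[C]A$. Its clause depends on the evidence
function only through the evidence for a term in $\atm(F)$ and the truth sets
of shorter formulas whose atomic subterms lie in $\atm(F)$. These are the same
for $E$ and $G$, by assumption and by I.H.
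\item $F$ is $[C]A$. By I.H., $\ts C_E=\ts C_G$. So by \eqref{eq:update},
$E^C$ and $G^C$ agree on every term on which $E$ and $G$ agree. By I.H.,
$\ts A_{E^C}=\ts A_{G^C}$.\qedhere
\end{enumerate}
\end{proof}

As $E^C$ and $E$ agree on all terms other than $\up(C)$, we obtain
\begin{equation}\label{eq:key}
\ts A_{E^C}=\ts A_E\quad\text{if $\up(C)\notin\atm(A)$, in particular if $A=C$.}
\end{equation}

\begin{remark}\label{r:compare}
Definition~\ref{def:truth} gives the semantics of~\cite{LS}, with three
differences in presentation.
\begin{enumerate}
\item In~\cite{LS}, equation \eqref{eq:update} has $\ts C_{E^C}$ in place of
$\ts C_E$, so that $E^C$ occurs on both sides. By \eqref{eq:key}, our truth
sets and updates solve this circular definition. Any solution equals ours, by
induction on length. Indeed, in the case $[C]A$, let $G$ be its update of $E$
with $C$. Then $G$ agrees with $E$ on $\atm(C)$. By I.H.\ and
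Lemma~\ref{l:coin}, its truth set of $C$ under $G$ is $\ts C_G=\ts C_E$. Hence
$G=E^C$, and I.H.\ for $A$ applies.
\item The clause for $t:F$ is printed in~\cite{LS} with the set
$\{\upsilon\mid V(\omega,F)=1\}$. We read $V(\upsilon,F)$, as the prose and the
proofs there do.
\item The clauses have to be read without assuming \eqref{eq:constraint}, since
updates can destroy that condition. For an example, take a single world
$\omega$ where $P$ is false, let $E$ be constantly $\{\omega\}$, and update
with $P$.
\end{enumerate}
\end{remark}

\begin{definition}[$\CS$-Subset Model]
A subset model is a \emph{$\CS$-subset model} if $E(\omega,c)\subseteq\ts A_E$
whenever $\omega\in W_0$ and $(c,A)\in\CS$.
\end{definition}

\section{Soundness}\label{sec:soundness}

\begin{definition}[Validity]
A formula $F$ \emph{holds in} $\model=(W,W_0,V_1,V_0,E)$ if
$W_0\subseteq\ts F_E$. It is \emph{valid} if it holds in every subset model.
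\end{definition}

We first refute \eqref{eq:claim}.

\begin{lemma}\label{l:counter}
There is a subset model that is a $\CS$-subset model for every $\CS$ and in
which an instance of $(\Pers)$ does not hold.
\end{lemma}
\begin{proof}
Let $W=W_0=\{\omega,\upsilon\}$, with $P$ true at $\omega$ only. At both
worlds, let the evidence for $\up(P)$ be $W$ and the evidence for every other
term be empty. Since complex terms and constants have empty evidence, this is a
$\CS$-subset model for every $\CS$. Let $B$ be $\lnot\up(P):P$.

As $W\not\subseteq\{\omega\}=\ts P_E$, we have $\ts B_E=W$. So $\up(P):B$ is
true at both worlds. Under $E^P$, the evidence for $\up(P)$ is $\{\omega\}$ at
both worlds. Hence $\ts B_{E^P}=\emptyset$, and this set does not include
$\{\omega\}$. Therefore the axiom
\[
\up(P):B\to[P]\up(P):B
\]
is false at both worlds.
\end{proof}

Taking the misprint of Remark~\ref{r:compare}(2) literally would not save
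\eqref{eq:claim}: the axiom $[P]\up(P):P$ would then be false at $\upsilon$ in
the same model.

\begin{theorem}[Corrected Soundness]\label{t:sound}
Let $\Pi$ be a persistence set, $\CS$ a constant specification for $\JUS(\Pi)$,
and $\model=(W,W_0,V_1,V_0,E)$ a $\CS$-subset model. All theorems of
$\JUS(\Pi)_\CS$ hold in $\model$ if and only if all members of $\Pi$ hold in
$\model$. This is the case under either of the following conditions:
\begin{enumerate}
\item[(a)] $\up(A)\notin\atm(B)$ for every member
$[\tau](\up(A):B\to[A]\up(A):B)$ of~$\Pi$;
\item[(b)] $E(\omega,\up(A))\subseteq W\setminus W_0$ for all $\omega\in W_0$
and all $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Members of $\Pi$ are theorems, which gives one direction. For the other, assume
that they hold in $\model$.

\emph{The other axioms.} We drop the prefix $[\tau]$ and evaluate at a normal
world $\omega$ under $G:=E^\tau$. The schemes $(\Taut)$, $(\App)$, $(\Funct)$,
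and $(\Norm)$ are immediate from the truth clauses. If $[C]A$ is
up-independent, then $\up(C)\notin\atm(A)$, so \eqref{eq:key} gives $(\Indep)$.
It also gives $(\Up)$, because
\[
G^A(\omega,\up(A))\subseteq\ts A_G=\ts A_{G^A}.
\]

\emph{The rules.} Modus ponens preserves truth at normal worlds. For axiom
necessitation, call $A$ \emph{rigid} if $\ts A_{E^\tau}=\ts A_E$ for all
$\tau$. Every axiom $A$ is rigid: $\ts A_{E^\tau}$ contains all normal worlds
because $[\tau]A$ is an axiom too, and non-normal worlds ignore the evidence
function. Updates leave constants alone, so for rigid $A$ and normal $\omega$
we have
\[
\omega\in\ts{\,[\sigma]c:A\,}_{E^\tau}
\iff E(\omega,c)\subseteq\ts A_E.
\]
The right side does not involve $\tau$, so $[\sigma]c:A$ is again rigid. It
follows that $A$ is rigid for each $(c,A)\in\CS$. For such a pair the right
side is true, and thus $[\sigma]c:A$ holds in $\model$. This proves the
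equivalence.

\emph{Conditions (a) and (b).} For $G:=E^\tau$ and
$X:=G(\omega,\up(A))$, an instance of $(\Pers)$ says at a normal world $\omega$
that
\begin{equation}\label{eq:pers}
X\subseteq\ts B_G\quad\text{implies}\quad X\cap\ts A_G\subseteq\ts B_{G^A}.
\end{equation}
Under (a), $\ts B_G=\ts B_{G^A}$ by \eqref{eq:key}. Under (b),
$X\subseteq E(\omega,\up(A))$ consists of non-normal worlds, on which these two
truth sets coincide. Either way, \eqref{eq:pers} holds.
\end{proof}

\section{Basic Properties}\label{sec:basic}

Condition (a) can be read off from the formula. The next lemma says exactly how
far it can be relaxed.

\begin{lemma}\label{l:exact}
For all formulas $A$ and $B$, the following are equivalent:
\begin{enumerate}
\item $A\land B\to[A]B$ is valid;
\item $[\tau](\up(A):B\to[A]\up(A):B)$ is valid for every $\tau$;
\item $\up(A):B\to[A]\up(A):B$ is valid.
\end{enumerate}
\end{lemma}
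\begin{proof}
Assume 1. We verify \eqref{eq:pers}. Emptying the evidence that $G$ assigns to
complex terms produces a subset model and, by Lemma~\ref{l:coin}, changes no
truth set. So $A\land B\to[A]B$ is true at all normal worlds under $G$. Hence
every normal world of $\ts A_G\cap\ts B_G$ lies in $\ts B_{G^A}$. So does every
non-normal one, and 2 follows. Clearly 2 implies 3.

Now suppose that 1 fails. Take a subset model with a normal world $\upsilon$ at
which $A$ and $B$ are true and $[A]B$ is false. Add a new normal world $\omega$
with any valuation, with evidence $\{\upsilon\}$ for $\up(A)$, and with empty
evidence for all other terms. The result is a subset model.

Truth at the old worlds is unchanged. To see this, let $G$ be any evidence
function on the old set $W$, and let $G'$ be any extension of it to
$W\cup\{\omega\}$. Then $\ts F_{G'}\cap W=\ts F_G$ by induction on the length
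of $F$. For $t:D$ with $t$ atomic, use that the evidence at an old world is a
subset of $W$. For $[C]D$, I.H.\ for $C$ shows that $(G')^C$ extends $G^C$, so
I.H.\ for $D$ applies. The other cases are immediate.

Consequently \eqref{eq:pers}, with $\tau$ empty and $X=\{\upsilon\}$, fails at
$\omega$. So 3 fails.
\end{proof}

Let $\Pi$ consist of the instances of $(\Pers)$ for which $A\land B\to[A]B$ is
valid. By Theorem~\ref{t:sound} and Lemma~\ref{l:exact}, $\JUS(\Pi)_\CS$ is
sound for all $\CS$-subset models, for every constant specification $\CS$ for
$\JUS(\Pi)$. Admitting the scheme for any further pair $A,B$ destroys
soundness, already for $\CS=\emptyset$.

Lehmann and Studer conclude from a countermodel that $\JUS_\CS$ does not prove
persistence of higher-order beliefs~\cite[Lemma~16]{LS}. That step relies on
\eqref{eq:claim}. The conclusion is nevertheless correct, since a small change
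makes their model satisfy condition~(b).

\begin{lemma}
Let $\CS$ be any constant specification for the unrestricted logic $\JUS$, let
$r$ be a variable, and let $B$ be $\lnot\up(P):P$. Then $\JUS_\CS$ does not
prove $r:B\to[P]r:B$.
\end{lemma}
\begin{proof}
Let $W=\{\omega,\upsilon\}$ and $W_0=\{\omega\}$, with $V_0$ and $V_1$
constantly $0$. Put
\[
E(\omega,r)=\{\omega\},\qquad E(\omega,\up(P))=\{\upsilon\},
\]
and let all other evidence be empty. This is a $\CS$-subset model satisfying
(b), so all theorems of $\JUS_\CS$ are true at $\omega$. Since
$\upsilon\notin\ts P_E$, we have $\omega\in\ts B_E$. Since
$E^P(\omega,\up(P))=\emptyset$, we have $\omega\notin\ts B_{E^P}$. Thus $r:B$
is true at $\omega$, and $[P]r:B$ is false there.
\end{proof}

\section{Conclusion}

The logic $\JUS$ is not sound for all subset models, and the fault lies with
$(\Pers)$ alone. Soundness is restored by restricting either that axiom or the
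models, and in both cases we have identified the weakest restriction that
works. The proof rests on one fact: the truth of a formula depends only on the
evidence for the atomic terms that occur in it.

We have not addressed completeness, which is left open in~\cite{LS}. It is
suggested there that the polarity of term occurrences should play a role. It
would be interesting to see how much of the condition in Lemma~\ref{l:exact}
can be captured in that way.

\end{document}
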